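# Learning from Adversarial Perturbations without Orthogonality or Large Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained only on mislabeled adversarial examples can classify clean data correctly. Existing proofs of this phenomenon need one of two restrictions. Either the $N$ samples in $\mathbb R^d$ are nearly orthogonal and the perturbation budget is $\epsilon=O(\sqrt{d/N})$, or the network is wide enough to train lazily. We remove both restrictions for one-hidden-layer leaky ReLU networks. For every dataset, target labeling, width, budget and training time, we bound the influence of the mislabeled data on the decision boundary by three geometric quantities, each of which is necessary. For perturbations on high-dimensional noise, the learned boundary converges to the original one if and only if $\epsilon\gg\sqrt{d/N}$. For sub-Gaussian mixtures attacked by projected gradient descent, we bound the clean test error, also when $N\gg d$, and locate a sharp transition for fully flipped labels. We also show by a counterexample that an earlier agreement theorem for small budgets fails as stated.

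## 1 Introduction

Small, deliberately chosen changes to an input can alter the prediction of a neural network (Szegedy et al., 2014). Ilyas et al. (2019) found that these changes can also teach a new network the original task.

> **Definition 1.1 (Learning from adversarial perturbations, informal).** Train a classifier $f$ on clean data. Perturb each input so as to push $f$ toward a target label, chosen at random or chosen to be wrong. Train a new classifier $g$ on the perturbed inputs with the target labels.

The second dataset looks mislabeled, yet $g$ performs well on clean test data. This is the main evidence for the hypothesis that perturbations carry class features.

Kumano, Kera and Yamasaki (2024a), hereafter KKY24a, gave the first theoretical account. They split the decision boundary of $g$ into an effect of the mislabeled samples and an effect of the perturbations. Their argument needs the perturbed samples to be nearly orthogonal. This forces $\epsilon=O(\sqrt{d/N})$ and, for uniform noise, $d=\Omega(N^2\ln N)$. They name orthogonality and the resulting budget among their main limitations. Their subsequent paper, KKY24b, removes orthogonality by assuming lazy training, which ties the width to the training time.

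In this study, we control the effect of the mislabeled samples directly along the training trajectory. Our contributions are as follows.

- We bound this effect for arbitrary data, target labels, width, initialization, budget and training time. The bound covers gradient flow and gradient descent with convex losses (Theorems 4.1 and 4.3). None of its three geometric terms can be dropped (Proposition 4.4).
- On the clean data of KKY24a, the two classifiers disagree on an $O((\sqrt{d/N}/\epsilon)^{1/2})$ fraction of directions, with no upper limit on $\epsilon$ (Corollary 4.5). At budgets that are a small multiple of $\sqrt{d/N}$, their agreement theorem for natural samples has a counterexample (Proposition 4.6).
- For sub-Gaussian mixtures, we analyze the entire procedure, including a multi-step attack on the trained nonlinear network. For Gaussian noise, the clean error of $g$ attains the Bayes exponent asymptotically (Theorem 4.7).
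- For perturbations on uniform noise, we give an upper bound for all $N$ and $d$, and a lower bound that identifies the necessary budget when $d\gtrsim N\ln N$ (Theorem 4.8).

## 2 Related Work

The closest works are KKY24a and KKY24b. In the table, $\Lambda$ is the time integral of the average absolute loss derivative.

| | KKY24a | KKY24b | This paper |
|---|---|---|---|
| Samples | nearly orthogonal | any | any, through $\rho,\omega,M$ |
| Budget | $O(\sqrt{d/N})$ | any | any |
| Width | any | $\tilde\Omega(d^2\Lambda^2)$ | any |
| Training time | infinite | limited by the width | any |
| Optimizer | gradient flow | gradient flow | gradient flow or descent |
| Activation | leaky ReLU | ReLU or leaky ReLU | leaky ReLU |

The conclusion of KKY24b holds at inputs where two auxiliary kernel predictors have large margins and equal signs. Our bounds are uniform over inputs and yield error probabilities. They are informative once training has outgrown the initialization, so they do not contain the lazy-regime result.

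Several works study leaky ReLU networks on mixture data without adversarial perturbations. Karhadkar et al. (2024) treat the hinge loss with $d=\Omega(N)$. Hashimoto (2025) obtains a linear boundary from small initialization when the signed samples are nearly orthogonal or pairwise positively correlated. A recent preprint (arXiv:2612.17802) treats deep networks trained on fresh samples at every step. We reuse one finite dataset, impose no pairwise condition, and do not need the boundary to be linear.

Our proofs borrow several ideas. Expanding the weights in the training samples is standard (Cao et al., 2022; Kou et al., 2023). Chatterji and Long (2021) and Frei et al. (2022) show that nearly orthogonal samples have comparable loss derivatives. Lemma A.2 replaces that loss-ratio bound by an $\ell_2$ estimate valid for all data. Our quantity $\omega$ resembles the restricted eigenvalue bounds of Raskutti et al. (2010). Lemma A.1 is a bisection argument in the spirit of Young (1936). Lemma B.1 uses the decoupling and dyadic decomposition of Bourgain (1999) and Adamczak et al. (2010).

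## 3 Preliminary

### 3.1 Settings

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. Absolute values of vectors and inequalities between vectors are coordinatewise. Constants $C,c>0$ depend only on the slope $\gamma$ below unless stated otherwise. A label sequence is *balanced* if each of $\pm1$ occurs at least $N/4$ times. A random vector $\xi$ is *sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. Its coordinates need not be independent. For $\delta\in(0,1)$, put $L:=\sqrt{\ln(2N/\delta)}$.

**Network.** Let
$$g(z)=\sum_{j=1}^m a_j\phi(\langle w_j,z\rangle),\qquad \phi(u)=\max(u,\gamma u),\qquad\gamma\in(0,1).$$
The width $m$ is arbitrary. The output weights are frozen and satisfy $\sum_ja_j^2=1$. The matrix with rows $w_j$ is $W$. We repeatedly use the following fact:
$$\phi(u)-\phi(v)=\theta\,(u-v)\quad\text{for some }\theta=\theta(u,v)\in[\gamma,1].\tag{1}$$

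**Training.** We treat gradient flow ($h=0$) and gradient descent with step size $h>0$ together.

> **Setting 3.1 (Training).** Let $\ell$ be convex, non-increasing and differentiable. Put $\bar t=t$ if $h=0$, and $\bar t=h\lfloor t/h\rfloor$ if $h>0$. On a dataset $\{(x_n,y_n)\}_{n=1}^N$, starting from any $W(0)$, the weights are absolutely continuous and satisfy, for almost every $t$,
> $$\dot w_j(t)=a_j\sum_nu_n(t)\kappa_{jn}(t)\,y_nx_n,\qquad u_n(t):=-\tfrac1N\ell'\big(y_ng_{\bar t}(x_n)\big).$$
> Here $\kappa_{jn}(t)\in[\gamma,1]$ is a measurable choice of subgradient of $\phi$ at $\langle w_j(\bar t),x_n\rangle$. If $h>0$, we assume $|\ell'|\le1$, as for the logistic loss, and take the final time $T$ to be a multiple of $h$.

Let $\Lambda=\Lambda(T):=\int_0^T\sum_nu_n\,dt$. A statement holds *after burn-in* if it holds whenever $\Lambda$ exceeds a finite threshold that is independent of $T$ and equals zero when $h=0$ and $W(0)=0$.

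If $\ell'<0$ everywhere, then $\Lambda(T)\to\infty$, so burn-in always ends. Indeed, bounded $\Lambda$ would give bounded weights and hence a positive lower bound on every $u_n$.

**Learning from Adversarial Perturbations.**

> **Definition 3.2 (Learning from adversarial perturbations).** Given base points $b_n\in\mathbb R^d$, target labels $s_n\in\{\pm1\}$, unit vectors $q_n$ and a budget $\epsilon>0$, set
> $$x_n^{\rm adv}:=b_n+\epsilon s_nq_n\qquad(n=1,\dots,N).$$
> The network $g$ is trained on $\{(x_n^{\rm adv},s_n)\}$ under Setting 3.1.

The base points may be natural samples or noise. The directions $q_n$ come from an attack on $f$.

**Geometry of the Base Points.** Let $R>0$ be an upper bound on all $\|b_n\|$. Partition the samples into *groups* according to the value of $(s_n,q_n)$, and let $N_0$ be the size of the smallest group. For $\beta\in\mathbb R^N$, put $\|\beta\|_D:=(\sum_n\beta_n^2\|b_n\|^2)^{1/2}$. Define
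$$\rho:=\frac R{\sqrt{N_0}},\qquad \omega:=\max_{\|\beta\|_1\le1}\bigg|\Big\|\sum_n\beta_nb_n\Big\|-\|\beta\|_D\bigg|,\qquad M:=\max_{n,k}|\langle b_n,q_k\rangle|.$$

The quantity $\omega$ measures how far the base points are from obeying the Pythagorean theorem. It has three elementary properties.

- It is unchanged when any $b_n$ changes sign.
- It satisfies $\omega^2\le\max_{n\ne k}|\langle b_n,b_k\rangle|$, because $|u-v|^2\le|u^2-v^2|$ for $u,v\ge0$.
- Moving every $b_n$ by at most $\Gamma$ changes $\omega$ by at most $2\Gamma$.

For uniform noise, inner products are of order $\sqrt d$, whereas $\omega=O(\sqrt{\ln N})$ in every dimension (Lemma B.1). This gap is what allows us to dispense with orthogonality.

### 3.2 Decision Boundary under Orthogonality

The following result is used only to compare with KKY24a. By the *KKY setting* we mean gradient flow with the exponential or logistic loss, $t\to\infty$, and $a_j=\pm1/\sqrt m$ with half of each sign.

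> **Theorem 3.3 (Frei et al., 2023; in the form of KKY24a, Theorem B.1).** Let $R_{\min}$ and $R_{\max}$ be the smallest and largest of the norms $\|x_n\|$, and let $p_{\max}=\max_{n\neq k}|\langle x_n,x_k\rangle|$. Suppose that
> $$p_{\max}\le\gamma^3R_{\min}^4/(3NR_{\max}^2).\tag{2}$$
> In the KKY setting, the weights converge in direction to those of a network $f$ with $y_nf(x_n)=1$ for all $n$ and
> $$w_j=a_j\sum_n\kappa^*_{jn}\lambda^*_ny_nx_n,\qquad \frac1{2R_{\max}^2}<\lambda_n^*<\frac3{2\gamma^2R_{\min}^2}.$$
> Here $\kappa^*_{jn}=1$ if $a_jy_n>0$ and $\kappa^*_{jn}=\gamma$ otherwise. Moreover, $\operatorname{sgn}f(z)=\operatorname{sgn}\langle q,z\rangle$, where $q$ is the unit vector along $\sum_n\lambda_n^*y_nx_n$.

The *geometry-inspired attack* of KKY24a takes $q_n=q$ for all $n$.

## 4 Theoretical Results

### 4.1 Learning from Adversarial Perturbations on Arbitrary Data

The proofs for this section are in Appendix A.

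> **Theorem 4.1 (Decision boundary when learning from perturbations on arbitrary data).** In Definition 3.2, let $T$ be any time with $\Lambda>0$. Put $I:=\max_n\sum_j|a_j\langle w_j(0),b_n\rangle|$ and
> $$r:=\gamma^{-4}\left(3\rho+85\omega+\sqrt{2\epsilon M+\frac{4I+hR^2/N}{\Lambda}}\right).$$
> For every $z\in\mathbb R^d$ there are $Z\in[\gamma^2\Lambda,\Lambda]$ and a probability vector $\pi$ such that
> $$\frac{g_T(z)-g_0(z)}Z=\underbrace{\sum_n\pi_ns_n\langle b_n,z\rangle}_{E_{\rm base}(z)}+\underbrace{\epsilon\sum_n\pi_n\langle q_n,z\rangle}_{E_{\rm pert}(z)},\qquad |E_{\rm base}(z)|\le r\min\{\|z\|,\|z\|_*\},\tag{3}$$
> where $\|z\|_*^2:=\sum_{n:b_n\neq0}\langle b_n,z\rangle^2/\|b_n\|^2$.

The identity extends the decompositions in Theorems 4.1 and 4.3 of KKY24a. The substance of the theorem is the bound on $E_{\rm base}$. The trivial bound is $R\|z\|$, which helps only when the perturbation is larger than the data. The theorem is deterministic, so the target labels may be random, flipped, or chosen after seeing the data.

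We next specialize to a common direction $q$. Write
$$\operatorname{dis}(g,q):=\mathbb P_{z\sim\mathcal N(0,I_d)}\big[\operatorname{sgn}g(z)\ne\operatorname{sgn}\langle q,z\rangle\big].$$

> **Definition 4.2 (Alignment).** A network $g$ is *$\vartheta$-aligned* with a unit vector $q$ if the following hold.
>
> (a) $\operatorname{sgn}g(z)=\operatorname{sgn}\langle q,z\rangle$ for all $z$ with $|\langle q,z\rangle|>\vartheta\|z\|$.
>
> (b) $\operatorname{dis}(g,q)\le2\vartheta$.
>
> (c) If $\vartheta<1$, then for all $A>0$, $y\in\{\pm1\}$ and sub-Gaussian $\xi$,
> $$\mathbb P_\xi\big[y\,g(yAq+\xi)\le0\big]\le2\exp\Big(-\frac{A^2}2\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2\Big).$$
> (d) Every vector $\sum_j\theta_ja_jw_j$ with $\theta\in[\gamma,1]^m$ is a positive multiple of a vector within distance $\vartheta$ of $q$. These vectors include all input gradients of $g$.

> **Theorem 4.3 (Consistent decision when learning from perturbations on arbitrary data).** Suppose that $q_n=q$ for all $n$ and $\Lambda>h+4N_0\|W(0)\|_F/R$. Then $g_T$ is $\vartheta$-aligned with $q$ for
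> $$\vartheta=\gamma^{-4}\left(\frac{5\rho+85\omega}{\epsilon}+\sqrt{\frac{2M}\epsilon}\right).\tag{4}$$

Learning from perturbations therefore succeeds whenever $\epsilon\gg\rho+\omega+M$. Each term of (4), including the square root, has the correct order in the worst case.

> **Proposition 4.4 (Necessity of the three terms).** Consider gradient flow with the exponential loss from $W(0)=0$, at any width. Fix $\epsilon,A>0$. Let $N$ be even and sufficiently large, let $d>N$, and let half of the target labels have each sign. Each of the following is realized by base points with $\rho\le2A/\sqrt N$.
>
> (a) $\omega=M=0$ and $\operatorname{dis}(g_T,q)\ge\frac1{2\pi}\arctan\frac{\rho}{\sqrt2\epsilon}$ for all $T>0$.
>
> (b) $M=0$, $\omega\le A$ and $\operatorname{dis}(g_T,q)\ge\frac1{2\pi}\arctan\frac A\epsilon$ for all $T>0$.
>
> (c) $M$ is any prescribed number in $(0,\min\{\epsilon/2,A^2/\epsilon\}]$, $\omega\le M$, and $\liminf_{T\to\infty}\operatorname{dis}(g_T,q)\ge\frac1{2\pi}\arctan\sqrt{\frac{\gamma M}{10\epsilon}}$.

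**Others.** Trainable hidden biases are covered by appending a coordinate equal to one to each base point and test input. This changes $\omega$ by at most $2$, changes $R$ by at most $1$, and leaves $M$ unchanged. The geometry-inspired $L_0$ and $L_\infty$ attacks of KKY24a also use a single direction, so Theorem 4.3 gives alignment with that direction.

### 4.2 Learning from Adversarial Perturbations on Natural Samples

We first keep the clean data and the attack of KKY24a and remove the upper limit on the budget. The proofs for this section are in Appendix B.

> **Corollary 4.5 (Consistent decision on nearly orthogonal samples).** Let $f$ and $q$ be as in Theorem 3.3, and put $\rho_0=R_{\max}/\sqrt N$. Take $b_n=x_n$, $q_n=q$, any balanced target labels and any $\epsilon\ge\rho_0$. After burn-in, $g_T$ is $C\sqrt{\rho_0/\epsilon}$-aligned with $q$, where $C$ depends only on $\gamma$ and $R_{\max}/R_{\min}$.

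At the practical scale $\epsilon=\Theta(R_{\max})$, the networks $f$ and $g$ thus disagree on an $O(N^{-1/4})$ fraction of directions. The corollary needs neither the non-cancellation assumption on $z$ in KKY24a nor their extra feature assumption for flipped labels.

**Small Budgets.** Theorem 4.2 of KKY24a asserts agreement, for random target labels, at budgets that are a small multiple of $\sqrt{d/N}$. That assertion fails in general.

> **Proposition 4.6 (Inconsistent decision at small budgets).** Let $4\mid N$, and let $x_1,\dots,x_N$ be orthogonal with norm $\sqrt d$. Let exactly $3N/4$ of the labels $y_n$ be positive. Train both networks in the KKY setting, using the geometry-inspired attack and independent uniform target labels. Let $\epsilon=\tau\sqrt{d/N}$, where $\tau>0$ is fixed and $2\tau+\tau^2<\gamma^3/3$. Put
> $$z=\frac1{\sqrt N}\Big(\sum_{y_n=1}x_n+2\sum_{y_n=-1}x_n\Big).$$
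> Then $\langle q,z\rangle=\|z\|/(2\sqrt7)$, so $f(z)>0$. However, $g(z)<0$ with probability tending to one as $N\to\infty$.

For small $\tau$, this example meets all the hypotheses of their theorem:

- Their Ineq. (2) holds for large $N$.
- We have $\|z\|=\Theta(\sqrt d)$, and every $\langle x_n,z\rangle$ is $\Theta(d/\sqrt N)$.
- We have $|\sum_n\lambda_n^*y_n\langle x_n,z\rangle|=\frac15\sum_n\lambda_n^*|\langle x_n,z\rangle|$.

Their proof applies a concentration inequality as though the coefficients of $g$ were independent of the target labels. Equation (11) below shows that the dependence has the same order as the effect of the perturbations. Their decomposition of the boundary is unaffected.

Corollary 4.5 gives agreement at this same $z$ once $\tau$ is a large constant. Hence $\sqrt{d/N}$ is the order of the budget at which agreement becomes guaranteed.

**Gradient Attacks without Orthogonality.** We now attack the trained network itself. A *PGD attack* (Madry et al., 2018) starts from $\eta_n=0$ and performs any finite number of updates
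$$\eta_n\leftarrow\Pi_\epsilon\big(\eta_n+\alpha\,s_n\nabla f(x_n+\eta_n)\big).$$
Here $\Pi_\epsilon$ projects onto the Euclidean ball of radius $\epsilon$, and $\alpha\geq0$ may vary between samples and steps. We assume that the attack ends with $\|\eta_n\|=\epsilon$, and set $x_n^{\rm adv}=x_n+\eta_n$.

> **Theorem 4.7 (Generalization when learning from PGD perturbations).** Let $x_n=y_n\mu+\xi_n$, with fixed balanced labels and independent sub-Gaussian $\xi_n$. Put $q=\mu/\|\mu\|$ and $\sigma=\sqrt{d/N}+L$. Train $f$ on this dataset, attack it by PGD with balanced target labels, and train $g$ on the result. Both networks follow Setting 3.1, with any widths. With probability at least $1-\delta$, the following hold after burn-in of both networks.
>
> (a) If $\vartheta:=C\big(\sqrt{\sigma/\|\mu\|}+\sqrt{\|\mu\|/\epsilon}\big)<1$, then $f$ and $g$ are both $\vartheta$-aligned with $q$. In particular, the clean test error of $g$ is at most
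> $$2\exp\Big(-\frac{\|\mu\|^2}2\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2\Big).$$
> (b) Let $s_n=-y_n$ for all $n$, and let $\epsilon=\tau\|\mu\|$ with $\tau\ne1$. If $\vartheta:=C_\tau\sqrt{\sigma/\|\mu\|}<1$, then $g$ is $\vartheta$-aligned with $\operatorname{sgn}(\tau-1)\,q$. Here $C_\tau$ depends only on $\gamma$ and $\tau$.

For standard Gaussian noise, the Bayes error is $\exp(-(1+o(1))\|\mu\|^2/2)$. Part (a) attains this exponent whenever $\sigma\ll\|\mu\|\ll\epsilon$. For example, take $N=d^2$, $\|\mu\|=\ln d$ and $\epsilon=\ln^2d$. The samples are then far from orthogonal, and the perturbation is a vanishing fraction of the input norm.

Part (b) gives a sharp transition at $\epsilon=\|\mu\|$, the distance from a class mean to the Bayes boundary. Below it, $g$ learns the opposite of the true classifier. Above it, $g$ learns the true classifier, although every training label is wrong.

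### 4.3 Learning from Adversarial Perturbations on Uniform Noises

The proof for this section is in Appendix C.

> **Theorem 4.8 (Budget threshold when learning from perturbations on uniform noises).** Let the $b_n$ be independent and uniform on $[-1,1]^d$. Let $q_n=q$ be a fixed unit vector, and let the target labels be balanced. With probability at least $1-\delta$, for every $\epsilon>0$ and after burn-in,
> $$\operatorname{dis}(g_T,q)\le C\left(\frac{\sqrt{d/N}}\epsilon+\sqrt{\frac L\epsilon}\right).$$
> If $d\ge CNL^2$, then also
> $$\operatorname{dis}(g_T,q)\ge c\min\Big\{1,\frac{\sqrt{d/N}}\epsilon\Big\}.$$

The upper bound holds for all $N$ and $d$. When $d\ge CNL^2$, the two bounds match up to constants for every $\epsilon\le d/(NL)$, and the disagreement vanishes if and only if $\epsilon/\sqrt{d/N}\to\infty$. In particular, a constant fraction of directions is misclassified at every budget allowed in KKY24a.

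At such budgets, Theorem 4.1 still recovers the pointwise agreement in Theorem 4.4 of KKY24a. In our notation, their hypotheses give $d=\Omega(N^2\ln N)$, $\|z\|=\Theta(\sqrt d)$ and $|\langle q,z\rangle|=\Omega(\sqrt{d/N})$. For $\epsilon=\Theta(\sqrt{d/N})$ and $T\to\infty$, we have $r=O(\epsilon)$. The symmetries of the cube give $\mathbb E\|z\|_*^2=N\|z\|^2/d$. Thus $|E_{\rm base}(z)|=O(\epsilon\sqrt N)$ in probability, whereas $|E_{\rm pert}(z)|=\Omega(\epsilon\sqrt{N\ln N})$.

## 5 Conclusion and Limitation

We showed that one-hidden-layer networks of any width learn from adversarial perturbations once the budget sufficiently exceeds three geometric scales of the base points. Orthogonality, lazy training and random target labels are unnecessary. The scale $\sqrt{d/N}$, previously an upper limit on the budget, is where agreement of the decision boundaries begins.

Our analysis needs a frozen last layer and $\gamma>0$, and its constants are not optimized. The bound holds for all data, but it is weak when a few principal components carry much of the norm, since $\omega$ can then be comparable to $R$. Natural images may be of this kind. We do not know whether random target labels allow $\omega$ to be removed.

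## References

- R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.
- J. Bourgain. Random points in isotropic convex sets. In *Convex Geometric Analysis*, 1999.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- *Deep networks learn Gaussian mixtures at near optimal separation.* arXiv:2612.17802, 2026.
- S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. *COLT*, 2022.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.
- I. Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. arXiv:2505.16204, 2025.
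- A. Ilyas, S. Santurkar, D. Tsipras, L. Engstrom, B. Tran, A. Madry. Adversarial examples are not bugs, they are features. *NeurIPS*, 2019.
- K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.
- Y. Kou, Z. Chen, Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*, 2023.
- [KKY24a] S. Kumano, H. Kera, T. Yamasaki. Theoretical understanding of learning from adversarial perturbations. *ICLR*, 2024. arXiv:2402.10470.
- [KKY24b] S. Kumano, H. Kera, T. Yamasaki. Wide two-layer networks can learn from adversarial perturbations. *NeurIPS*, 2024. arXiv:2410.23677.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.
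- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.

## A Proofs of Theorems in Section 4.1

Lemma A.2 is the central estimate. It shows that training cannot concentrate its weight on a few samples. Lemma A.1 controls the interactions between samples that arise in its proof.

Put
$$\lambda_n(t)=\int_0^tu_n,\qquad\beta_{jn}(t)=\int_0^tu_n\kappa_{jn}.$$
Then $\|\lambda\|_1=\Lambda$, $\gamma\lambda\le\beta_j\le\lambda$, and
$$w_j(t)=w_j(0)+a_j\sum_n\beta_{jn}(t)\,(s_nb_n+\epsilon q_n).\tag{5}$$
Let $G$ be the symmetric matrix with zero diagonal and $G_{nk}=s_ns_k\langle b_n,b_k\rangle$ for $n\ne k$.

> **Lemma A.1 (Time-ordered interactions).** Let $\alpha^k,\beta^k,p^k\in\mathbb R^N$ satisfy $|\alpha^k|,|\beta^k|\le p^k$ for $k=1,\dots,K$, and put $p=\sum_kp^k$. Then
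> $$\Big|\sum_{i<k}(\alpha^k)^\top G\beta^i\Big|\le14\,\omega\|p\|_1\|p\|_D+4\,\omega^2\|p\|_1^2.$$

*Proof.* For any $v$, the definition of $\omega$ gives
$$|v^\top Gv|=\bigg|\Big\|\sum_nv_ns_nb_n\Big\|^2-\|v\|_D^2\bigg|\le\omega\|v\|_1\big(2\|v\|_D+\omega\|v\|_1\big).$$
Suppose that $|\alpha|,|\beta|\le p$, and put $v_\pm=(\alpha\pm\beta)/2$. Then $|v_+|+|v_-|\le p$ and $\alpha^\top G\beta=v_+^\top Gv_+-v_-^\top Gv_-$. Hence
$$|\alpha^\top G\beta|\le2\omega\|p\|_1\|p\|_D+\omega^2\|p\|_1^2.\tag{6}$$

We now use induction on $K$. The case $K\le1$ is trivial. Choose a weighted median $k_0$, so that $p^-=\sum_{k<k_0}p^k$ and $p^+=\sum_{k>k_0}p^k$ both have $\ell_1$ norm at most $\|p\|_1/2$. These vectors are nonnegative, so $\|p^-\|_D^2+\|p^+\|_D^2\le\|p\|_D^2$. Therefore $\|p^-\|_D+\|p^+\|_D\le\sqrt2\|p\|_D$.

By induction, the pairs with $i<k<k_0$ or $k_0<i<k$ contribute at most
$$7\sqrt2\,\omega\|p\|_1\|p\|_D+2\omega^2\|p\|_1^2.$$
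The other pairs form the two rectangles $\{i\le k_0<k\}$ and $\{i<k_0=k\}$, each of which is bounded by (6). Since $7\sqrt2+4<14$, the claim follows. ∎

> **Lemma A.2 (Spread of the accumulated sample weights).** With $J=(4I+hR^2/N)/\Lambda$,
> $$X:=\frac{\|\lambda(T)\|_D}\Lambda\le\gamma^{-2}\big(3\rho+84\omega+\sqrt{2\epsilon M+J}\big).$$

*Proof.* **Margins.** Fix $t$. In this step and the next, evaluate $g,w_j,\lambda,\beta_j$ and $\Lambda$ at $\bar t$. Put
$$F_n=s_ng(x_n^{\rm adv}),\qquad F_n^0=s_ng(\epsilon s_nq_n).$$
Note that $F_n^0$ is constant on each group. By (1), there are $\theta_{jn}\in[\gamma,1]$ with $F_n-F_n^0=\sum_ja_j\theta_{jn}s_n\langle w_j,b_n\rangle$. By (5),
$$s_n\langle w_j,b_n\rangle=s_n\langle w_j(0),b_n\rangle+a_j\Big(\beta_{jn}\|b_n\|^2+(G\beta_j)_n+\epsilon s_n\sum_k\beta_{jk}\langle q_k,b_n\rangle\Big).$$
With $H_n:=I+\epsilon M\Lambda+\sum_ja_j^2|(G\beta_j)_n|$, we obtain
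$$\gamma^2\|b_n\|^2\lambda_n-H_n\le F_n-F_n^0\le\|b_n\|^2\lambda_n+H_n.\tag{7}$$

**Comparison within groups.** Let $\bar u_n$ be the average of $u_k$ over the group containing $n$. Since $\ell$ is convex, $u_n$ is a non-increasing function of $F_n$. For each group $S$, this gives Chebyshev's sum inequality:
$$\sum_{n\in S}(u_n-\bar u_n)F_n=\frac1{2|S|}\sum_{n,k\in S}(u_n-u_k)(F_n-F_k)\le0.$$
Also $\sum_{n\in S}(u_n-\bar u_n)F_n^0=0$. This cancellation removes the response to the perturbation alone, however large $\epsilon$ is. Summing over the groups and using (7),
$$\gamma^2\sum_nu_n\|b_n\|^2\lambda_n\le\sum_n\bar u_n\|b_n\|^2\lambda_n+\sum_n(u_n+\bar u_n)H_n.\tag{8}$$

**Integration.** We integrate (8) over $[0,T]$. From here on, $\Lambda=\Lambda(T)$.

For $h=0$, the left side integrates to $\gamma^2X^2\Lambda^2/2$. For $h>0$, it integrates to
$$\frac{\gamma^2}2\Big(X^2\Lambda^2-\sum_{0\le k<T/h}\|hu(kh)\|_D^2\Big)\ge\frac{\gamma^2}2\Big(X^2\Lambda^2-\frac{hR^2\Lambda}N\Big),$$
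because $u_n\le1/N$.

Put $\nu(t)=\int_0^t\bar u$. This vector is constant on each group and $\|\nu(T)\|_1=\Lambda$, so its entries are at most $\Lambda/N_0$. Hence $\|\nu(T)\|_D\le\rho\Lambda$. Since $\lambda$ is non-decreasing, the first term on the right of (8) integrates to at most $\|\nu(T)\|_D\|\lambda(T)\|_D\le\rho X\Lambda^2$.

Since $\sum_n(u_n+\bar u_n)=2\dot\Lambda$, the first two parts of $H_n$ contribute at most $2I\Lambda+\epsilon M\Lambda^2$.

For the last part of $H_n$, fix $j$ and define $\alpha$ by $\alpha(0)=0$ and
$$\dot\alpha_n(t)=(u_n+\bar u_n)\operatorname{sgn}(G\beta_j(\bar t))_n.$$
We must bound $\int_0^T\dot\alpha^\top G\beta_j(\bar t)\,dt$. For a partition $0=t_0<\dots<t_K=T$, consider
$$\sum_k\big(\alpha(t_k)-\alpha(t_{k-1})\big)^\top G\beta_j(t_{k-1}).$$
If $h>0$, this sum equals the integral for $t_k=kh$. If $h=0$, it converges to the integral as the mesh vanishes, because $\beta_j$ is continuous and $\dot\alpha$ is integrable.

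The increments of $\alpha$ and $\beta_j$ are dominated by those of $\lambda+\nu$. Lemma A.1, with $p=\lambda(T)+\nu(T)$, therefore bounds the integral by $(28\omega(X+\rho)+16\omega^2)\Lambda^2$. Averaging over $j$ with weights $a_j^2$ preserves this bound.

**Conclusion.** Put $\Delta=\rho+28\omega$. Collecting the estimates and multiplying by $2/\Lambda^2$,
$$\gamma^2X^2\le2\Delta X+56\omega\rho+32\omega^2+2\epsilon M+J\le2\Delta X+\Delta^2+2\epsilon M+J.$$
Hence $X\le2\Delta/\gamma^2+(\Delta+\sqrt{2\epsilon M+J})/\gamma$, which implies the claim. ∎

*Proof of Theorem 4.1.* By (1) and (5), there are $\theta_j\in[\gamma,1]$ such that
$$g_T(z)-g_0(z)=\sum_n\alpha_n\langle s_nb_n+\epsilon q_n,z\rangle,\qquad\alpha_n:=\sum_ja_j^2\theta_j\beta_{jn}\in[\gamma^2\lambda_n,\lambda_n].$$
Take $Z=\|\alpha\|_1$ and $\pi=\alpha/Z$. This gives the identity in (3), and $\|\pi\|_D\le X/\gamma^2$. By Lemma A.2, $\|\pi\|_D+\omega\le r$.

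The definition of $\omega$ gives $|E_{\rm base}(z)|\le(\|\pi\|_D+\omega)\|z\|$. The Cauchy–Schwarz inequality gives $|E_{\rm base}(z)|\le\|\pi\|_D\|z\|_*$. ∎

*Proof of Theorem 4.3.* We have $I\le R\|W(0)\|_F$. The condition on $\Lambda$ therefore implies $J\le\rho^2$ and $\|W(0)\|_F/\Lambda\le\rho$. Define
$$e_j=\frac{a_jw_j(0)+a_j^2\sum_n\beta_{jn}s_nb_n}{\gamma^2\epsilon\Lambda}.$$
Since $\|\sum_n\beta_{jn}s_nb_n\|\le(X+\omega)\Lambda$, Lemma A.2 gives
$$\sum_j\|e_j\|\le\frac{\rho+X+\omega}{\gamma^2\epsilon}\le\vartheta.$$
For $\theta\in[\gamma,1]^m$, put $Z'=\epsilon\sum_j\theta_ja_j^2\|\beta_j\|_1\ge\gamma^2\epsilon\Lambda$. By (5),
$$\sum_j\theta_ja_jw_j=Z'\Big(q+\sum_jt_je_j\Big),\qquad t_j=\theta_j\gamma^2\epsilon\Lambda/Z'\in[0,1].$$
This proves property (d) of Definition 4.2.

Next, $g_T(z)=\langle\sum_j\theta_ja_jw_j,z\rangle$ for a suitable $\theta$ depending on $z$. So for $y\in\{\pm1\}$,
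$$y\,g_T(z)\le0\quad\Longrightarrow\quad y\langle q,z\rangle\le\sum_j|\langle e_j,z\rangle|.\tag{9}$$
This proves (a).

For (b), we may assume $\vartheta<1/2$. Write a standard Gaussian vector as $z=\zeta q+z'$, where $z'\perp q$ is independent of $\zeta$. By (9), disagreement implies $|\zeta|\le2\sum_j|\langle e_j,z'\rangle|$. We have $\mathbb P[|\zeta|\le t]\le t\sqrt{2/\pi}$ and $\mathbb E|\langle e_j,z'\rangle|\le\|e_j\|\sqrt{2/\pi}$. The probability of disagreement is thus at most $4\vartheta/\pi\le2\vartheta$.

For (c), (9) shows that an error implies
$$Y:=-y\langle q,\xi\rangle+\sum_j|\langle e_j,\xi\rangle|\ge(1-\vartheta)A.$$
The variable $Y$ is a convex combination of variables $-y\langle q,\xi\rangle+|\langle e,\xi\rangle|$ with $\|e\|\le\vartheta$. Jensen's inequality and $\exp|u|\le\exp(u)+\exp(-u)$ give
$$\mathbb E\exp(tY)\le2\exp\big(t^2(1+\vartheta)^2/2\big)\qquad(t>0).$$
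Markov's inequality with $t=(1-\vartheta)A/(1+\vartheta)^2$ proves (c). ∎

Our lower bounds use the odd part of the network.

> **Lemma A.3 (Lower bound on disagreement).** Let $\bar w=\sum_ja_jw_j$. If $\bar w\ne0$, then $\operatorname{dis}(g,q)\ge\angle(\bar w,q)/(2\pi)$. Moreover, if $q_n=q$ for all $n$, then
> $$\bar w(T)=\bar w(0)+\sum_n\alpha_n(s_nb_n+\epsilon q)\quad\text{with }\gamma\lambda\le\alpha\le\lambda.$$

*Proof.* We have $g(z)-g(-z)=(1+\gamma)\langle\bar w,z\rangle$. The set where $\langle\bar w,z\rangle\langle q,z\rangle<0$ is symmetric and has Gaussian measure $\angle(\bar w,q)/\pi$. For each $z$ in this set, disagreement occurs at $z$ or at $-z$. This proves the first claim. The second is (5) with $\alpha=\sum_ja_j^2\beta_j$. ∎

*Proof of Proposition 4.4.* Let $q,v_1,\dots,v_N$ be orthonormal, and take $R=\max_n\|b_n\|$. We apply Lemma A.3 in each case.

(a) Take $b_n=Av_n$. Then $\omega=M=0$ and $\rho=A\sqrt{2/N}$. Also $\tan\angle(\bar w,q)=A\|\alpha\|/(\epsilon\|\alpha\|_1)\ge A/(\epsilon\sqrt N)$.

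(b) Take $b_n=s_nAv_1$. Then $\bar w$ is a positive multiple of $\epsilon q+Av_1$.

(c) Put $k=\lceil4A^2/(\gamma\epsilon M)\rceil$, so that $k\le5A^2/(\gamma\epsilon M)$. Let $S$ contain $k$ indices of each target label, and take
$$b_n=s_n\big(Av_n-M\mathbf 1_{n\in S}\,q\big).$$
Then $\omega\le M$ and $R^2\le3A^2/2$.

Fix $n\notin S$ and a time $t$. Some $l\in S$ with $s_l=s_n$ has $\lambda_l\le\Lambda/k$. By (1) and (5), the margins of these two samples satisfy
$$F_n-F_l=\sum_ja_j^2\theta_j\Big\langle\sum_i\beta_{ji}s_ix_i^{\rm adv},\;Mq+A(v_n-v_l)\Big\rangle.$$
Each inner product is at least $\gamma\Lambda M\epsilon/2-A^2\Lambda/k\ge\gamma\epsilon M\Lambda/4$. With $c_0=\gamma^2\epsilon M/4$, it follows that
$$u_n\le e^{-c_0\Lambda}u_l\le e^{-c_0\Lambda}\dot\Lambda.$$
Thus $\lambda_n\le1/c_0$ at all times for $n\notin S$, while $\Lambda\to\infty$. Consequently $\sum_{n\in S}\alpha_n/\|\alpha\|_1\to1$, and
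$$\liminf_{T\to\infty}\tan\angle(\bar w,q)\ge\frac A{\epsilon\sqrt{2k}}\ge\sqrt{\frac{\gamma M}{10\epsilon}}.\qquad∎$$

## B Proofs of Theorems in Section 4.2

### B.1 Nearly Orthogonal Samples

*Proof of Corollary 4.5.* Take $R=R_{\max}$. Then $\rho\le2\rho_0$ and $\omega\le\sqrt{p_{\max}}\le\rho_0$.

By (2), the off-diagonal part of the Gram matrix has absolute row sums at most $R_{\min}^2/3$. The same bound holds for its operator norm. For $v=\sum_n\lambda_n^*y_nx_n$, the bounds on $\lambda^*$ give
$$\|v\|^2\ge\tfrac23R_{\min}^2\|\lambda^*\|^2\ge\frac{NR_{\min}^2}{6R_{\max}^4},\qquad|\langle v,x_n\rangle|\le\tfrac43R_{\max}^2\max_k\lambda_k^*\le\frac{2R_{\max}^2}{\gamma^2R_{\min}^2}.$$
Hence $M\le5\gamma^{-2}(R_{\max}/R_{\min})^3\rho_0$. Apply Theorem 4.3 and use $\rho_0/\epsilon\le\sqrt{\rho_0/\epsilon}$. ∎

*Proof of Proposition 4.6.* **Equations for the coefficients.** For any dataset satisfying (2), Theorem 3.3 gives
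$$\frac{y_n\langle w_j,x_n\rangle}{a_j}\ge\gamma\lambda_n^*R_{\min}^2-Np_{\max}\max_k\lambda^*_k>0.$$
So neuron $j$ has slope $\kappa^*_{jn}$ at $x_n$. The sum $\sum_ja_j^2\kappa^*_{jn}\kappa^*_{jk}$ equals $(1+\gamma^2)/2$ if $y_n=y_k$, and equals $\gamma$ otherwise.

Put $\chi=(1-\gamma)^2/(2+2\gamma^2)\in(0,1/2)$. The equalities $y_nf(x_n)=1$ become
$$\sum_k\big((1-\chi)y_ny_k+\chi\big)\langle x_n,x_k\rangle\lambda_k^*=\frac2{1+\gamma^2}\qquad\text{for all }n.\tag{10}$$
For our clean data, all $\lambda_n^*$ are therefore equal, and $q=\sum_ny_nx_n/\sqrt{Nd}$. This gives $\langle q,z\rangle=\sqrt d/4$, while $\|z\|=\sqrt{7d}/2$.

The perturbed data satisfy
$$\langle x_n^{\rm adv},x_k^{\rm adv}\rangle=d\,\mathbf 1_{n=k}+\frac dN\big(\tau s_ny_k+\tau s_ky_n+\tau^2s_ns_k\big).$$
Since $2\tau+\tau^2<\gamma^3/3$, they satisfy (2) for large $N$. In the rest of this proof, $\lambda_n>0$ denotes their coefficients in Theorem 3.3, and a bar denotes an average over $n$. Rescale so that $\bar\lambda=1$.

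Apply (10) to the perturbed data, and collect all terms that do not depend on $n$ into a constant $c_0$. This gives
$$\lambda_n=c_0+c_1s_n+c_2y_n-(1-\chi)\tau s_ny_n,\tag{11}$$
where
$$c_1=-\chi\tau\big(\overline{y\lambda}+\tau\overline{s\lambda}\big),\qquad c_2=-\chi\tau\,\overline{s\lambda}.$$

**Asymptotics.** We have $|\overline{y\lambda}|,|\overline{s\lambda}|\le1$. So $c_0,c_1,c_2$ are bounded, and $|c_2|\le\tau/2$. Also $\bar y=1/2$, while $\bar s$ and $\overline{sy}$ tend to zero in probability. All $o(1)$ terms below are in probability.

Averaging (11) against $1$ and against $y$,
$$1=c_0+\tfrac12c_2+o(1),\qquad\overline{y\lambda}=\tfrac12c_0+c_2+o(1)=\tfrac12+\tfrac34c_2+o(1).$$
Since $\tau<1/6$,
$$\overline{y\lambda}+\tau\overline{s\lambda}\ge\tfrac12-\tfrac{11}8\tau-o(1)\ge\tfrac{13}{48}-o(1).$$
Hence $c_1\le-\chi\tau/4$ with probability tending to one.

**Decision.** By Theorem 3.3, $g(z)$ has the sign of $\langle w,z\rangle$, where
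$$w=\sum_n\lambda_ns_nx_n^{\rm adv}=\sum_n(\lambda_ns_n+\tau y_n)x_n=\sum_n\big(c_0s_n+c_2s_ny_n+c_1+\chi\tau y_n\big)x_n.$$
Write $z=N^{-1/2}\sum_n\frac{3-y_n}2x_n$. With probability tending to one,
$$\frac{\langle w,z\rangle}{d\sqrt N}=\frac54c_1+\frac14\chi\tau+o(1)\le-\frac{\chi\tau}{16}+o(1)<0.\qquad∎$$

### B.2 Sub-Gaussian Samples

> **Lemma B.1 (Geometry of sub-Gaussian vectors).** Let $\xi_1,\dots,\xi_N$ be independent and sub-Gaussian, and let $q$ be a fixed unit vector. There is an absolute constant $C$ such that, with probability at least $1-3\delta/4$,
> $$\max_n\|\xi_n\|\le C(\sqrt d+L),\qquad\max_n|\langle\xi_n,q\rangle|\le CL,\qquad\omega(\xi_1,\dots,\xi_N)\le CL.$$

*Proof.* The unit sphere of a $k$-dimensional subspace $V$ has a $1/2$-net of size at most $5^k$. For sub-Gaussian $\xi$, the orthogonal projection $P_V$ therefore satisfies
$$\mathbb P[\|P_V\xi\|>t]\le5^ke^{-t^2/8}.\tag{12}$$
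A union bound gives the first two claims, each with failure probability at most $\delta/4$.

**A uniform event.** Put $L_1^2=8\ln(56N/\delta)$. Take disjoint nonempty index sets $S,S'$ with $|S|+|S'|=k$, and fix a choice of signs on $S$. The vector $|S|^{-1/2}\sum_{n\in S}\pm\xi_n$ is sub-Gaussian and independent of $V=\operatorname{span}\{\xi_i:i\in S'\}$.

Apply (12) with $t=L_1\sqrt k$, and sum over all choices of sets and signs. The total failure probability is at most
$$\sum_{k\ge2}\binom Nk(2+5)^ke^{-L_1^2k/8}\le\sum_{k\ge2}(\delta/8)^k\le\delta/4.$$
Outside this failure event, for all disjoint $S,S'$ and all $v\in\operatorname{span}\{\xi_i:i\in S'\}$,
$$\sum_{n\in S}|\langle\xi_n,v\rangle|\le L_1\sqrt{|S|(|S|+|S'|)}\;\|v\|.\tag{13}$$

**Decoupling.** Fix $\beta$, and relabel so that $|\beta_1|\ge|\beta_2|\ge\cdots$. Define
$$Q(\beta)=\sum_{n\ne i}\beta_n\beta_i\langle\xi_n,\xi_i\rangle,\qquad U(\beta)=\max_{|\alpha|\le|\beta|}\Big\|\sum_n\alpha_n\xi_n\Big\|.$$
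Split the indices into blocks $B_l=\{n:2^l\le n<2^{l+1}\}$, $l\geq0$. Let $c_{li}$ equal $2$, $1$ or $0$ according as $i$ lies before, in, or after $B_l$. For a uniformly random subset $\mathcal J$ of the indices,
$$Q(\beta)=4\,\mathbb E_{\mathcal J}\sum_l\sum_{n\in B_l\cap\mathcal J}\beta_n\langle\xi_n,v_l\rangle,\qquad v_l=\sum_{i\notin\mathcal J}c_{li}\beta_i\xi_i.$$
We have $\|v_l\|\le2U(\beta)$. Apply (13) with $S=B_l\cap\mathcal J$ and $S'=\{i\notin\mathcal J:i<2^{l+1}\}$. By monotonicity, $\sum_l2^l|\beta_{2^l}|\le2\|\beta\|_1$. Therefore
$$|Q(\beta)|\le8\sqrt2\,L_1U(\beta)\sum_l2^l|\beta_{2^l}|\le K\,U(\beta)\|\beta\|_1,\qquad K:=23L_1.\tag{14}$$

**Conclusion.** Let $\|\beta\|_1\le1$. Put $x=\|\beta\|_D$, $y=\|\sum_n\beta_n\xi_n\|$ and $U=U(\beta)$. Applying (14) to a maximizer in the definition of $U$ gives $U^2\le x^2+KU$. Thus $y\le U\le x+K$.

If $x<K$, this already gives $|y-x|\le K$. If $x\ge K$, then (14) gives $|y-x|\le|Q(\beta)|/x\le K(x+K)/x\le2K$. Hence $\omega\le2K\le CL$. ∎

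*Proof of Theorem 4.7.* We work on the event of Lemma B.1. We take $C$ and $C_\tau$ large enough that either hypothesis implies $\sigma\le\|\mu\|$ and $\vartheta_f<1$, with $\vartheta_f$ defined next.

**The first network.** The clean dataset has the form of Definition 3.2, with base points $\xi_n$, labels $y_n$, direction $q$ and budget $\|\mu\|$. For these base points, $\rho+\omega+M\le C\sigma$. By Theorem 4.3, $f$ is $\vartheta_f$-aligned with $q$ for
$$\vartheta_f=C_1\sqrt{\sigma/\|\mu\|},$$
where $C_1$ depends only on $\gamma$.

**The attack.** By Definition 4.2(d), every gradient of $f$ lies in the convex cone
$$\{tv:t\ge0,\ \|v-q\|\le\vartheta_f\}.$$
The projection $\Pi_\epsilon$ only rescales its argument, so $s_n\eta_n$ stays in this cone throughout the attack. Thus $\eta_n=\epsilon s_nq_n$, where the unit vector $q_n$ makes an acute angle with $q$ whose sine is at most $\vartheta_f$. Since $1-\cos\le\sin^2$ for acute angles,
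$$\|q_n-q\|\le\sqrt2\,\vartheta_f,\qquad|\langle q_n-q,q\rangle|\le\vartheta_f^2.$$

**Part (a).** Write $x_n^{\rm adv}=b_n+\epsilon s_nq$ with
$$b_n=\xi_n+y_n\mu+\epsilon s_n(q_n-q).$$
Each $b_n$ is within $\|\mu\|+\sqrt2\epsilon\vartheta_f$ of $\xi_n$. By the stability of $\omega$ under displacement,
$$\rho+\omega\le C(\|\mu\|+\epsilon\vartheta_f),\qquad M\le C\|\mu\|+\epsilon\vartheta_f^2.$$
Theorem 4.3 is deterministic, so the dependence among these base points does not matter. The hypothesis of (a) implies $\|\mu\|\le\epsilon$, so the value (4) is at most $C(\vartheta_f+\sqrt{\|\mu\|/\epsilon})$. The test error bound is Definition 4.2(c) with $A=\|\mu\|$.

**Part (b).** Since $y_n=-s_n$, we can instead write
$$x_n^{\rm adv}=b_n+(\tau-1)\|\mu\|s_nq,\qquad b_n=\xi_n+\epsilon s_n(q_n-q).$$
Now $\rho+\omega\le C(\sigma+\epsilon\vartheta_f)$ and $M\le C\sigma+\epsilon\vartheta_f^2$. Apply Theorem 4.3 with budget $|\tau-1|\|\mu\|$ and direction $\operatorname{sgn}(\tau-1)q$. The value (4) is at most $C_\tau\sqrt{\sigma/\|\mu\|}$. ∎

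## C Proof of the Theorem in Section 4.3

*Proof of Theorem 4.8.* The $b_n$ are sub-Gaussian by Hoeffding's lemma, and we may take $R=\sqrt d$. On the event of Lemma B.1, we have $\rho\le2\sqrt{d/N}$ and $\omega,M\le CL$.

**Upper bound.** Theorem 4.3 gives
$$\operatorname{dis}(g_T,q)\le C\Big(\frac{\sqrt{d/N}}\epsilon+\frac L\epsilon+\sqrt{\frac L\epsilon}\Big).$$
If $L\le\epsilon$, the last term absorbs the middle one. Otherwise the claimed bound is trivial.

**Lower bound.** Suppose that $d\ge CNL^2$ with $C$ large. By Hoeffding's inequality, $\min_n\|b_n\|^2\ge d/6$ except with probability $Ne^{-d/18}\le\delta/4$.

Take $\alpha$ from Lemma A.3 and put $p=\alpha/\|\alpha\|_1$. Then
$$\frac{\bar w(T)}{\|\alpha\|_1}=\epsilon q+\sum_np_ns_nb_n+e,\qquad\|e\|\le\frac{\|W(0)\|_F}{\gamma\Lambda}.$$
After burn-in, $\|e\|\le\frac1{12}\sqrt{d/N}$. We also have $\|p\|_D\ge\sqrt{d/(6N)}$. The component of the displayed vector orthogonal to $q$ therefore has norm at least
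$$\sqrt{d/(6N)}-\omega-M-\|e\|\ge\tfrac14\sqrt{d/N}.$$
Its component along $q$ is at most $\epsilon+M+\|e\|\le\epsilon+\sqrt{d/N}$. Lemma A.3 now gives
$$\operatorname{dis}(g_T,q)\ge\frac1{2\pi}\arctan\frac{\sqrt{d/N}}{4\big(\epsilon+\sqrt{d/N}\big)}\ge c\min\Big\{1,\frac{\sqrt{d/N}}\epsilon\Big\}.\qquad∎$$
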